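# Rate Assignment by Rise-Over-Thermal Pricing in CDMA Networks: Arbitrary Dynamics, Efficiency and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the CDMA rate assignment algorithms of Price and Javidi, each base station is meant to price a linear load that it cannot observe. For deployment, they let it price the measured rise over thermal (ROT) instead. This paper asks what the resulting algorithm does. We assume logarithmic utilities, ideal power control, continuous-time price updates, arbitrary channel gains, and an $E_b/N_t$ target below 4 (about 6 dB). For every ROT target $K>0$, we show that any inward-pointing $C^1$ vector field on an $n$-dimensional ball is reproduced, to any $C^1$ accuracy, on an attracting manifold of a network with $2n+1$ sectors. In particular, seven sectors can sustain chaos. The equilibria nevertheless obey a sharp guarantee. Their geometric mean rate is never below that of the linear-load optimum and is within a factor $1+K$ of the true optimum, and two stable equilibria of one network can differ by nearly this factor. Finally, finding an equilibrium to a sufficiently small constant accuracy is PPAD-hard.

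## I. INTRODUCTION

On a CDMA reverse link, elastic users share a budget of interference. A base station can enforce its budget by broadcasting a price, to which nearby users respond by adapting their rates. Price and Javidi [1] build a cross-layer design on this idea. They replace the interference constraints by linear load constraints and obtain their algorithms as dual gradient methods. Since the linear load is not locally observable, their practical base algorithm [1, Eqn (10)] uses the measured ROT in its place. They note that the resulting rates satisfy the original interference constraints, but their convergence analysis concerns the linear load.

In this paper, we determine how much this substitution changes. The power of a user scales with the interference at its own sector, while its price does not. An uncongested sector therefore acts as a variable amplifier inside the feedback loops of its congested neighbors. We show that this effect alone can produce essentially arbitrary dynamics, without delay, fading or large steps. We also show that the substitution never lowers the equilibrium utility, find the largest amount by which it can raise it, and prove that it makes equilibria hard to compute.

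Section II reviews earlier work and fixes the model. Section III treats the dynamics, Section IV treats the equilibria, and Section V concludes. The theorems are proved in the appendices.

## II. BACKGROUND MATERIAL

### A. Previous and Related Work

The view of rate control as distributed optimization comes from wired networks [2], [3], and was carried to multi-sector CDMA in [4] and [1]. The authors in [5] give a sufficient condition for the convergence of two reverse-link algorithms of 1xEV-DO. The load-spillage algorithm of [6] attains the optimum under interference limits, using signals that account for the coupling between sectors. Our subject is the simpler signaling of [1].

Failures of uniqueness and convergence are known in wired networks. Multiple equilibria arise in [7] because different protocols react to different prices, and oscillations arise in [8] from the passage of traffic through queues. In our networks all users run the same rule, and no link queue is involved.

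Our main theorem is closest in spirit to Smale's embedding of arbitrary dynamics in competitive systems [9], and we borrow his idea of placing the dynamics on an attracting simplex. The matching restriction on limit sets is due to Hirsch [10]. More recently, replicator dynamics have been shown to approximate arbitrary flows over finite horizons [11], and chaos has been established in autobidding auctions [12]. Smale is free to choose the interaction functions. Here they are dictated by power control, and only the users and their channel gains can be chosen.

Our hardness proof reduces from the Pure-Circuit problem [13], through threshold gates in the manner of [14].

### B. Network Setting and CDMA Interference Model

We use the model of [1] in normalized form. There are $N$ wireless sources, with MAC rates $0<\alpha_i\le W/4$, where $W$ is the chip bandwidth. Source $i$ is tracked by sector $b(i)$. Its gain to sector $l$, divided by its gain to $b(i)$, is $G_{il}\ge0$. We say that $l$ *hears* $i$ if $G_{il}>0$.

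The *power* $y_i$ of source $i$ is its received power at $b(i)$ in units of thermal noise. The ROT at sector $l$ is $Z_l=\sum_iG_{il}y_i$. Ideal power control holds
$$\frac{E_b}{N_t}(i)=\frac{W}{\alpha_i}\,\frac{y_i}{1+Z_{b(i)}-y_i}$$
at a target $\gamma$. In terms of the *load* $\rho_i=\gamma\alpha_i/(W+\gamma\alpha_i)$, this means
$$y_i=\rho_i(1+Z_{b(i)}),\qquad Z_l=\sum_iG_{il}\,\rho_i\,(1+Z_{b(i)}).\tag{1}$$

Let $A_{ll'}=\sum_{b(i)=l'}G_{il}\rho_i$. Eqn (1) has a non-negative solution exactly when $A$ has spectral radius below one. In that case $Z=\sum_{k\ge1}A^k\mathbf 1$, which is smooth and nondecreasing in the loads.

The ROT target is $K$. Throughout, $K>0$ and $0<\gamma<4$ are fixed, and
$$\kappa=\frac K{1+K},\qquad \bar\rho=\frac{\gamma}{4+\gamma}<\frac12 .$$
Here $\bar\rho$ is the largest load of a source. The simulations of [1] use $\gamma\approx2.5$ and $K\approx4$.

There may also be wired links with capacities $C_j>0$, and wired sources, each using at least one link. The utility $U$ is the sum of the logarithms of all source rates. We compare two optimal values, both subject to the link capacities and rate caps:

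- $U_{\rm true}$ is the optimum over rates for which some powers give $E_b/N_t\ge\gamma$ at every source and $Z_l\le K$ at every sector.
- $U_\Delta$ is the optimum under the linear load constraints $\ell_l:=\sum_iG_{il}\rho_i\le\kappa$. This is Problem P of [1].

A network is *purely wireless* if it has no wired sources or link constraints. It has *strongest-sector tracking* if $G_{il}<1$ whenever $l\ne b(i)$. Every network that we construct has both properties.

### C. Rate Assignment with Measured Interference

Sector $l$ broadcasts a price $\mu_l\ge0$, and source $i$ sees $p_i=\sum_lG_{il}\mu_l$. (A factor $1/\gamma$ has been absorbed into the prices of [1].) The sum of the link prices $\lambda_j\ge0$ on its route is $q_i$.

**Base Algorithm.** For a gain $\beta>0$, the continuous-time form of [1, Eqn (10)] is
$$\dot\mu_l=\begin{cases}\beta(Z_l-K)&\text{if }\mu_l>0,\\ \beta[Z_l-K]^+&\text{if }\mu_l=0.\end{cases}\tag{2}$$

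**One-Shot Source Algorithm.** A wired source sends at rate $1/q_i$. A wireless source chooses
$$\alpha_i=\arg\max_{0<\alpha\le W/4}\big(\log\alpha-q_i\alpha-p_i\rho(\alpha)\big).\tag{3}$$

**Modular Source Algorithm.** For a constant $0<\sigma<1$, a wireless source uses the transport rate $x_i=(1-\sigma)/(q_i+\nu_i)$, together with
$$\alpha_i=\arg\max_{0<\alpha\le W/4}\big(\sigma\log\alpha+\nu_i\alpha-p_i\rho(\alpha)\big),\qquad \dot\nu_i=\zeta(x_i-\alpha_i).\tag{4}$$
Here $\nu_i=\nu_i^+-\nu_i^-$ and $\zeta=\zeta_1+\zeta_2>0$ in the notation of [1], and we take both $\nu_i^\pm$ to be positive. Since $\zeta_2\nu_i^++\zeta_1\nu_i^-$ is then conserved, they remain positive if they start large enough and $\nu_i$ stays bounded.

As a function of $\rho\le\bar\rho<1/2$, the objective in (3) is strictly concave. When $q_i=0$, its maximizer is $\rho_i=\varphi(p_i)$. Here $\varphi(p)=\bar\rho$ if $p\le1/(\bar\rho(1-\bar\rho))$, and otherwise $\varphi(p)$ is the smaller root of $\rho(1-\rho)=1/p$. The function $\varphi$ is Lipschitz and nonincreasing, and
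$$\min(\bar\rho,1/p)\le\varphi(p)\le2/p,\qquad \varphi(p)=\frac{\psi(1/p)}p\ \text{ for large }p,\tag{5}$$
where $\psi$ is analytic near $0$ and $\psi(0)=1$.

**Definition 1:** An *equilibrium* consists of prices, the one-shot rates at those prices, and a non-negative solution of (1), such that:

- $Z_l\le K$ at every sector, with equality if $\mu_l>0$;
- the traffic on every link $j$ is at most $C_j$, with equality if $\lambda_j>0$.

Every rest point of the modular algorithm is an equilibrium. Indeed, there $x_i=\alpha_i$ maximizes both the transport objective $(1-\sigma)\log x-(q_i+\nu_i)x$ and the objective in (4), and these add up to the objective in (3).

## III. DYNAMIC BEHAVIOR OF ROT PRICING

### A. Realization of Arbitrary Dynamics

With $\ell_l-\kappa$ in place of $Z_l-K$, the one-shot algorithm is a projected gradient flow of a convex function. The following theorem, proved in Appendix I, shows how far measured ROT can take it from such behavior.

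**Theorem 1:** Let $F$ be a $C^1$ vector field on the closed unit ball $B\subset\mathbb R^n$, pointing strictly inward on the boundary, and let $\eta>0$. There is a purely wireless network with strongest-sector tracking and sectors $0,\dots,n,1',\dots,n'$, each tracking at least one source, with the following property. For every $\beta>0$, the one-shot algorithm has a forward invariant $C^1$ manifold $\mathcal M$ such that:

1. For a constant $c>0$, the variables $\xi_k=c(\mu_k-\mu_0)$, $1\le k\le n$, map $\mathcal M$ diffeomorphically onto $B$.
2. After a constant rescaling of time, the motion on $\mathcal M$ is $\dot\xi=\tilde F(\xi)$, where $\|\tilde F-F\|_{C^1}<\eta$.
3. Every trajectory starting close enough to an interior point of $\mathcal M$ approaches a trajectory in $\mathcal M$ exponentially.
4. On $\mathcal M$, exactly the sectors $0,\dots,n$ have positive prices, and their ROT stays within $\eta$ of $K$.

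Given $\sigma>\bar\rho$ and $\zeta>0$, the network can be chosen so that the same holds for the modular algorithm, for all sufficiently small $\beta$.

The parameters of [1] satisfy the last condition, with $\sigma=0.75$ and $\bar\rho\approx0.39$.

**Corollary 1:** For either algorithm, under the conditions of Theorem 1, there are networks with:

1. three sectors and arbitrarily many asymptotically stable equilibria;
2. five sectors and an attracting periodic orbit;
3. seven sectors and an attractor of positive topological entropy.

*Proof:* For $n=1,2,3$ respectively, choose $F$ with many hyperbolic sinks, with a hyperbolic attracting cycle, or with the suspension of Plykin's hyperbolic attractor in a solid torus [15]. Each persists under $C^1$-small perturbations [16, Ch. 18]. Part 3 of Theorem 1 makes it attracting in the full state space. ∎

In these networks the source rates determine the prices, so the rates also fail to converge in cases 2 and 3. Part 4 of Theorem 1 shows that a flat ROT trace at the congested sectors does not certify convergence.

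### B. Restrictions on the Dynamics

Theorem 1 uses $n+1$ positive prices to produce $n$-dimensional motion. The next theorem, proved in Appendix II, shows that this count is the right one. It also shows that three sectors are needed for multiple equilibrium rate vectors.

**Theorem 2:** Consider the one-shot algorithm on a purely wireless network.

1. With at most two sectors, the equilibrium rates are unique.
2. A trajectory with bounded ROT, along which all but two prices are eventually zero, converges to an equilibrium.
3. Suppose that a trajectory has bounded ROT. Suppose also that eventually $k$ prices stay bounded away from zero, the others are zero, and all loads stay bounded away from $\bar\rho$. Then the flow on its limit set is topologically equivalent to that of a Lipschitz vector field on a compact invariant subset of $\mathbb R^{k-1}$.

Part 3 is a direct application of Hirsch's theorem [10].

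## IV. EQUILIBRIUM RATE ASSIGNMENTS

### A. Efficiency

Since the outcome can depend on the initial prices, a useful guarantee must cover every equilibrium. Both theorems of this section are proved in Appendix III.

**Theorem 3:** Every network, with or without wired links, has an equilibrium. The utility $U$ of every equilibrium satisfies
$$U_\Delta\le U\le U_{\rm true}\le U_\Delta+N\log(1+K).\tag{6}$$
For every $\eta>0$, some purely wireless network with strongest-sector tracking has two equilibria whose utilities differ by more than $N(\log(1+K)-\eta)$. Both are asymptotically stable for the one-shot algorithm.

Thus, whenever the practical algorithm settles, it does at least as well as the optimum it was designed to approximate. Moreover, a single network can nearly attain both ends of (6). For the 6 dB target of [1], history alone can change the geometric mean rate by a factor of almost five, and never by more.

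### B. Computational Complexity

One might hope to reach the same equilibria through a better price update. In a purely wireless network, call $\mu$ an *$\varepsilon$-equilibrium* if the loads $\varphi(p_i)$ give $Z_l\le(1+\varepsilon)K$ at all sectors, and $Z_l\ge(1-\varepsilon)K$ wherever $\mu_l>0$.

**Theorem 4:** For all rational $K>0$ and $0<\gamma<4$, there is a constant $\varepsilon>0$ for which finding an $\varepsilon$-equilibrium of a purely wireless network is PPAD-hard. This holds even with strongest-sector tracking, when each source is heard by at most three sectors and each sector hears a bounded number of sources.

Unless PPAD can be solved in polynomial time, no method finds these equilibria efficiently, even with full knowledge of the channel. By contrast, Problem P is a convex program in the loads and wired rates.

## V. CONCLUSIONS AND FUTURE WORK

Pricing measured ROT improves or preserves equilibrium utility, with a sharp worst-case factor of $1+K$ in geometric mean rate. In exchange, it gives up uniqueness, convergence and tractability.

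Our constructions are worst cases. They use many sources and tuned gains, and in Theorem 1 the motion is slow and most sources have nearly constant rates. We have not shown that the gains can be produced by planar path loss without shadowing. It would be valuable to learn which geometric restrictions restore convergence, and whether the totals of five and seven sectors in Corollary 1 can be reduced.

## APPENDIX I: SUPPORTING DEFINITIONS AND LEMMAS FOR THEOREM 1

We use the persistence of normally attracting manifolds [17], [18] in the following form.

**Fact 1:** Consider a smooth system $\dot\xi=0$, $\dot\chi=f(\xi,\chi)$ near the graph of a smooth function $h_0$ over a compact convex set. Suppose that $f$ vanishes on the graph, and that all eigenvalues of $\partial_\chi f$ there have negative real part. Let $r\ge1$. Then every sufficiently $C^{r+1}$-close system has a locally invariant $C^r$ graph $\chi=h(\xi)$, and $h\to h_0$ in $C^r$ as the perturbation vanishes. A neighborhood of this graph is foliated by stable fibers. A nearby trajectory approaches the trajectory of its base point exponentially, for as long as the latter stays over the set.

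By scaling, we may take $B$ to have radius $1/(2n+2)$. For $u=(u_0,\dots,u_n)$, use the coordinates
$$s=\sum_lu_l,\qquad \xi_k=u_k-u_0 .$$
All $u_l$ are positive when $\xi\in B$ and $s$ is near $1$.

The next lemma uses differentiation with respect to the weights, a device familiar from neural network approximation [19].

**Lemma 1:** Set $s=1$. The functions $1/(g\cdot u)$, with $g_0=1$ and $0<g_k<1$ for $k\ge1$, span a dense subspace of $C^1(B)$.

*Proof:* By homogeneity, their closed span $V$ contains $1/(g\cdot u)$ for all $g$ in the open cone $0<g_k<g_0$. The map $g\mapsto1/(g\cdot u)$ is smooth from the open positive orthant into $C^1(B)$. Hence $V$ contains all its partial derivatives on the cone, and by continuity also at $g=(1,\dots,1)$. Since $s=1$, the derivatives at that point are nonzero multiples of all the monomials in $u$. Polynomials are dense in $C^1(B)$. ∎

Choose finitely many such vectors $g^j$, and real numbers $c_{kj}$, so that the field
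$$H_k(\xi)=\sum_j\frac{c_{kj}}{g^j\cdot u}\bigg|_{s=1}$$
is within $\eta/2$ of $F$ in $C^1(B)$. Define
$$Y^*=\frac{\kappa}{2-\kappa},\qquad D=\frac{2\kappa}{(2-\kappa)^2},\qquad \theta=\frac{2Y^*}K,\qquad a_{kj}=\frac{c_{kj}+\omega K(1-g_k^j)}{2D},$$
where $\omega$ is a positive integer large enough that every $a_{kj}>0$.

**Definition 2:** For a large integer $m$, put $\delta=1/m$. The network consists of the following groups, for $1\le k\le n$ and all $j$. Unlisted cross gains are zero.

| Group | Size | Tracked by | Gains to sectors $0,\dots,n$ |
|---|---|---|---|
| crowd | $m^6$ | $0$ | $1$ at sector $0$; $1-\theta\delta^4$ elsewhere |
| relays $k$ | $m^4$ | $k'$ | $2\delta^2(1+\delta^2)$ at sector $k$; $2\delta^2$ elsewhere |
| probe $(k,j)$ | $1$ | $k'$ | $\kappa\delta^5g^j/a_{kj}$ |
| ballast $j$ | $\omega m$ | $0$ | $g^j$ |
| lone source $k$ | $1$ | $k$ | $1$ at sector $k$ |

For large $m$, this network has strongest-sector tracking. The crowd fixes the sum of the prices. The probes turn the prices into interference at $k'$, which modulates the power of the relays. The ballast supplies terms of the opposite sign.

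Set $\mu_{k'}=0$, $\mu_l=m^6u_l/\kappa$ for $0\le l\le n$, and $s=1+\delta\chi$. In this appendix, $O(\delta^r)$ denotes $\delta^r$ times a function that is smooth in $(\xi,\chi,\delta)$ near $B\times[-1,1]\times\{0\}$. Such estimates can be differentiated in $\xi$ and $\chi$.

**Lemma 2:** Under the one-shot rule, for large $m$ the values $Z_{k'}$ stay below $K$ by a fixed margin. Moreover, for a constant $c_0$,
$$Z_0-K=-K(1+K)\,\delta\chi+O(\delta^2),\qquad Z_k-Z_0=\delta^5\big(H_k(\xi)+c_0\chi+O(\delta)\big).\tag{7}$$

*Proof:* Each source's price is a positive power of $m$ times a smooth positive function. By (5), the total loads of the groups are as follows.

| Group | Total load |
|---|---|
| crowd | $\kappa/s+O(\delta^4)$ |
| relays $k$ | $R_k=\kappa/(2s)+O(\delta^2)$ |
| probe $(k,j)$ | $\delta a_{kj}/(g^j\cdot u)+O(\delta^2)$ |
| ballast $j$ | $\omega\kappa\delta^5/(g^j\cdot u)+O(\delta^6)$ |
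| lone source | $O(\delta^6)$ |

Let $f_k=\sum_ja_{kj}/(g^j\cdot u)$. Sector $k'$ hears only its own sources, so
$$1+Z_{k'}=\frac1{1-R_k-\delta f_k+O(\delta^2)}.$$
Thus $Z_{k'}\to Y^*<K$. The total power of relay group $k$ is
$$Y_k=R_k(1+Z_{k'})=Y^*+\delta D(f_k-\chi)+O(\delta^2).$$

At sector $0$, all sources outside the crowd contribute $O(\delta^2)$. Hence $(1+Z_0)(1-\kappa/s)=1+O(\delta^2)$, which gives the first formula in (7). The total power of the crowd is $Y_0=Z_0+O(\delta^2)$.

Probes and lone sources contribute $O(\delta^6)$ at sectors $0,\dots,n$. Every relay group other than $k$ is heard equally at $0$ and $k$. Using $\kappa(1+Z_0)=K+O(\delta)$, we get
$$Z_k-Z_0=2\delta^4Y_k-\theta\delta^4Y_0-\delta^5\omega K\sum_j\frac{1-g^j_k}{g^j\cdot u}+O(\delta^6).$$
The terms of order $\delta^4$ cancel by the choice of $\theta$. By the choice of $a_{kj}$, the coefficient of $\delta^5$ is $H_k+c_0\chi$, with $c_0=\theta K(1+K)-2D$. ∎

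*Proof of Theorem 1, one-shot algorithm:* By Lemma 2, the prices $\mu_{k'}$ remain zero. If they start slightly positive, they reach zero in a short time, during which the other variables move little. It therefore suffices to work with $\mu_{k'}=0$.

Rescaling time by $\beta\kappa\delta^6$ turns (2) into $\dot u_l=Z_l-K$. By (7),
$$\dot\chi=-(n+1)K(1+K)\chi+O(\delta),\qquad \dot\xi=\delta^5\big(H(\xi)+c_0\chi\mathbf 1+O(\delta)\big).\tag{8}$$
At $\delta=0$ this system satisfies Fact 1 with $h_0=0$. For small $\delta$, we obtain an attracting graph $\chi=h(\xi)$ with $\|h\|_{C^1}\to0$.

After a further rescaling of time by $\delta^5$, the field on this graph is $\tilde F=H+c_0h\mathbf 1+O(\delta)$. For large $m$ it is within $\eta$ of $F$ and points inward on $\partial B$. The graph over $B$ is therefore forward invariant, and parts 1–3 follow. Part 4 follows from (7). ∎

**Lemma 3:** Let $\sigma>\bar\rho$ and $q=0$. For large $p$, let $\alpha^*$ be the one-shot rate and $\nu^*=(1-\sigma)/\alpha^*$. Near $(\nu^*,p)$, the maximizer in (4) is unique and smooth, with $\partial\alpha/\partial\nu>0$. At $(\nu^*,p)$ it equals $\alpha^*$.

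*Proof:* Put $w=p\gamma\alpha/W$ and $\hat\nu=W\nu/(\gamma p)$. Up to a constant, the objective is
$$\Phi(w)=\sigma\log w-w\Big[\frac1{1+w/p}-\hat\nu\Big],\qquad 0<w\le p\gamma/4 .$$
The one-shot rate satisfies $w^*=(1+w^*/p)^2>1$, and $w^*\to1$ as $p\to\infty$. At $\nu^*$ we have $\hat\nu=(1-\sigma)/w^*\in(0,1-\sigma)$, and so $\Phi'(w^*)=0$.

For every $\hat\nu\in(0,1-\sigma)$, the bracket is at least $\sigma-\bar\rho>0$, while $\Phi(1)\ge-1$. All maximizers therefore lie in a compact interval of $(0,\infty)$ that does not depend on $p$. Enlarge it to contain $[1/2,2]$.

For large $p$, this interval is interior to the allowed range, and on it $\Phi''\le-\sigma/w^2+2/p<0$. The maximizer is thus the unique critical point in the interval. The implicit function theorem gives the remaining claims. ∎

*Proof of Theorem 1, modular algorithm:* In Definition 2, all source prices tend to infinity with $m$. Fix $m$ large enough for Lemma 3 and for the one-shot argument.

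At $\beta=0$ the prices are constant, and $\nu_i=\nu_i^*(p_i)$ defines a graph of rest points on which all rates are the one-shot rates. The Jacobian in $\nu$ is diagonal, with entries $\zeta\,\partial(x_i-\alpha_i)/\partial\nu_i<0$.

Apply Fact 1 with $r=2$ over a small compact convex neighborhood of $B\times[-1,1]$. For small $\beta$, it gives an attracting graph of $\nu$ over $(\xi,\chi)$, which tends to $\nu^*$ in $C^2$. Near this graph we still have $Z_{k'}<K$. In rescaled time, the system on the graph tends to (8) in $C^2$ as $\beta\to0$.

Since $\delta$ is fixed, the difference from (8) is smaller than $\delta^6$ in $C^2$ for all small $\beta$. The one-shot argument then applies within the graph. A nearby trajectory approaches a trajectory on the graph, and that trajectory approaches one in $\mathcal M$. ∎

## APPENDIX II: SUPPORTING ARGUMENTS FOR THEOREM 2

At any equilibrium, (1) and $Z\le K\mathbf 1$ give $Z_l\le(1+K)\ell_l$. Hence
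$$\mu_l>0\ \Longrightarrow\ \ell_l\ge\kappa.\tag{9}$$

*Proof of part 1:* Let $\mu$ and $\mu'$ be equilibria. Suppose first that $\mu\le\mu'$, so that $\rho\ge\rho'$ and $Z\ge Z'$. If $\rho_i>\rho_i'$, then some sector $l$ that hears $i$ has $\mu'_l>0$. This gives $Z_l>Z'_l=K$, which is impossible.

If the prices are not ordered, we may assume $\mu_1>\mu_1'$ and $\mu_2<\mu_2'$. Then $Z_1=K\ge Z_2$, so (1) gives $Z_2\ge\ell_2(1+Z_2)$. Together with (9), this yields $\ell_1\ge\kappa\ge\ell_2$. Likewise $\ell_2'\ge\kappa\ge\ell'_1$. Consequently
$$0\le(\mu-\mu')\cdot(\ell-\ell')=\sum_i(p_i-p_i')\big(\varphi(p_i)-\varphi(p_i')\big).$$
Every summand is non-positive. All of them therefore vanish, and $\rho=\rho'$. ∎

Let $\Omega$ be the set of prices at which $Z$ is finite. It is relatively open and upward closed, and on it $Z$ is nonincreasing and locally Lipschitz. By (5),
$$Z_l\le\frac{2N(1+\max_{l'}Z_{l'})}{\mu_l}.$$
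A trajectory with bounded ROT therefore has bounded prices. Passing to limits in (1) shows that its closure is a compact subset of $\Omega$.

*Proof of part 2:* We adapt the classical argument for planar competitive systems to the boundary rule in (2). Start from a time after which only $\mu_1,\mu_2$ can be positive. Fix $T>0$, and set
$$\tilde\mu(t)=\mu(t+T),\qquad e_1=(\mu_1-\tilde\mu_1)^+,\qquad e_2=(\tilde\mu_2-\mu_2)^+.$$
Where $e_1>0$ we have $\mu_1>0$. Writing $\vee$ for the componentwise maximum, we obtain almost everywhere on this set
$$\dot e_1\le\beta\big(Z_1(\mu)-Z_1(\tilde\mu)\big)\le\beta\big(Z_1(\mu)-Z_1(\mu\vee\tilde\mu)\big)\le\Lambda e_2$$
for a constant $\Lambda$. Similarly, $\dot e_2\le\Lambda e_1$.

By Gronwall's inequality, $\tilde\mu-\mu$ cannot leave the closed fourth quadrant. By symmetry, it cannot leave the closed second quadrant. If it enters neither, it stays in the first or in the third. In every case, each coordinate of $\mu(jT)$ is eventually monotone in $j$, and so converges.

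Since $T$ is arbitrary and $\mu$ is Lipschitz in time, $\mu(t)$ converges. By (2), the limit is an equilibrium. ∎

**Fact 2** [10]**:** Consider a $C^1$ vector field on an open subset of $\mathbb R^k$ that contains the segment between any two of its ordered points. Suppose that the off-diagonal entries of its Jacobian are non-positive. Then the flow on any compact limit set is topologically equivalent to that of a Lipschitz vector field on a compact invariant subset of $\mathbb R^{k-1}$.

*Proof of part 3:* Set the other prices to zero. Consider the positive $k$-vectors of prices at which $Z$ is finite and all loads are below $\bar\rho$. This set is open and upward closed, and it contains the limit set. On it, $\beta(Z-K\mathbf 1)$ is smooth and nonincreasing, so Fact 2 applies. ∎

## APPENDIX III: SUPPORTING DEFINITIONS AND LEMMAS FOR THEOREMS 3 AND 4

**Lemma 4:** Every network has an equilibrium, and every equilibrium satisfies (6).

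*Proof:* Temporarily cap the wired sources at a rate above $\max_jC_j$, so that all responses are continuous in the prices. Consider the box $0\le\lambda_j,\mu_l\le M_0$, $0\le Z_l\le K$. Compute $\hat Z_l=\sum_iG_{il}\rho_i(1+Z_{b(i)})$ and the link traffic $X_j$. Map $(\lambda,\mu,Z)$ to the projection of
$$(\lambda+X-C,\ \mu+\hat Z-K\mathbf 1,\ \hat Z)$$
onto the box. Brouwer's theorem gives a fixed point.

The first-order conditions bound each rate by $1/q_i$ and each load by $2/p_i$. For large $M_0$, a price equal to $M_0$ would therefore be decreased by the map. Hence the fixed point satisfies the inequalities and slackness conditions of Definition 1. In particular, $Z=\hat Z$ and the temporary caps are inactive, so it is an equilibrium.

Now compare any equilibrium with the solution of Problem P, marked by primes. Adding the optimality inequalities of the sources gives
$$U_\Delta-U\le\sum_j\lambda_j(X_j'-X_j)+\sum_l\mu_l(\ell_l'-\ell_l).$$
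The first sum is non-positive by slackness, and the second by (9). Also $U\le U_{\rm true}$, since an equilibrium is feasible.

Finally, take any rates and powers that are feasible for $U_{\rm true}$. The $E_b/N_t$ constraint and $Z_{b(i)}\ge y_i$ give $\gamma\alpha_i/W\le y_i$. The rates $\alpha_i/(1+K)$ thus have loads at most $y_i/(1+K)$, and so satisfy $\ell_l\le\kappa$. This scaling costs $N\log(1+K)$ in utility. ∎

The remaining claims use one family of networks. Fix $z\in(K/2,K)$ and $n_0=\lceil1/\bar\rho\rceil$, and define $a>0$ by
$$n_0\,\varphi(a/\kappa)=\frac z{1+z}.$$

**Definition 3:** Take a directed graph with in- and out-degrees at most two. Each node $v$ has a threshold $\tau_v\in(0,1)$, and is either *inverting* or *non-inverting*. Put $\theta_v=\kappa(\operatorname{indeg}(v)+\tau_vK)/K$. For a large integer $m$, the *gate network* has three sectors $v,c_v,d_v$ for each node, and the following sources:

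- A crowd of $m^4$ sources tracked by $c_v$, with gain $1-\theta_v/m^2$ at $d_v$.
- For each edge $w\to v$, a group of $m^3$ sensors tracked by $w$, with gain $1/2$ at $c_v$ and $(1+1/m)/2$ at $d_v$.
- A group of $n_0$ drivers tracked by $v$. They have gain $m^{-3}$ at the *muting sector*, which is $d_v$ if $v$ is inverting and $c_v$ otherwise. They have gain $am^{-4}$ at the other of these two sectors.

Write $\mu_{c_v}+\mu_{d_v}=s_vm^4/\kappa$. Below, $o(1)$ refers to $m\to\infty$ and is uniform over graphs.

**Lemma 5:** Suppose that all $\mu_v=0$, and that all $s_v$ lie in a sufficiently small fixed interval around $1$. Then $Z_{c_v}$ and $Z_{d_v}$ both equal $\kappa/(s_v-\kappa)+o(1)$. If moreover all $s_v=1+o(1)$, then
$$m^2(Z_{d_v}-Z_{c_v})=\kappa\Big(\sum_{w\to v}Z_w-\tau_vK\Big)+o(1).\tag{10}$$
In that case, $Z_v=o(1)$ if the muting sector is the only one of $c_v,d_v$ with a positive price. If instead only the other one has a positive price, then $Z_v=z+o(1)$.

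*Proof:* Each sensor group has total load $O(1/m)$. Each driver of $v$ has price at least $as_v/\kappa$. Since sector $v$ hears only its own sources, $Z_v$ is bounded. The sensors and drivers therefore contribute $o(1)$ at $c_v$ and $d_v$. The crowd has total load $\kappa/s_v+o(1)$, which proves the first claim.

When $s_v=1+o(1)$, the sensors of $w\to v$ have total power $(2\kappa/m)(1+Z_w+o(1))$. They contribute $\kappa(1+Z_w)+o(1)$ to the left side of (10). The crowd contributes $-\theta_vK+o(1)$, and the drivers contribute $O(1/m)$. This proves (10).

In the last two cases, the driver price is $ms_v/\kappa$ or $as_v/\kappa$. The total load at sector $v$ is then $o(1)$ or $z/(1+z)+o(1)$, respectively. ∎

*Proof of Theorem 3:* By Lemma 4, only the example remains. Take one non-inverting node $v$ with a self-loop and threshold $1/2$.

First price $c_v$ alone. By Lemma 5 and the intermediate value theorem, some $s_v=1+o(1)$ gives $Z_{c_v}=K$. Then $Z_v=o(1)$, so (10) gives $Z_{d_v}<K$. This is an equilibrium.

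Pricing $d_v$ alone gives a second equilibrium in the same way, with $Z_{d_v}=K$, $Z_v=z+o(1)$ and $Z_{c_v}<K$. The total driver power $Y$ is $o(1)$ in the first equilibrium and $z+o(1)$ in the second.

Now add sectors $o_1,\dots,o_R$, each of which hears the drivers with gain $g<1$ and tracks one new source. The new sources are also heard, with gain $1/2$, by one further sector $o$.

In either equilibrium, leave the $o_r$ unpriced, and choose $\mu_o>0$ so that each new source has power $2K/R$. This is possible for large $R$. It gives $Z_o=K$ and $Z_{o_r}=gY+2K/R<K$, and it leaves the original sources unaffected. Both equilibria therefore extend. Each new source has rate
$$\frac W\gamma\cdot\frac{2K/R}{1+gY}.$$
As $R\to\infty$, the difference of utilities divided by $N$ tends to $\log(1+gz)+o(1)$. Taking $g$ near $1$, $z$ near $K$, and then $m$ and $R$ large gives the required gap.

For stability, note that every unpriced sector has ROT strictly below $K$, so a small price there vanishes in a short time. The Jacobian for the two positive prices is triangular with negative diagonal. ∎

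**Fact 3** [13, Theorem 2.1 and Corollary 2.3]**:** In Pure-Circuit, each node is the output of exactly one gate, and must be given a value in $\{0,1,\bot\}$ subject to these rules:

- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs, at least one of which lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding such an assignment is PPAD-hard, even when the graph joining gate inputs to gate outputs has in- and out-degrees at most two.

*Proof of Theorem 4:* Build the gate network of this graph, with $z=15K/16$. Outputs of NOT and NOR gates are inverting, with threshold $1/2$. The two outputs of a PURIFY gate are non-inverting, with thresholds $1/3$ and $2/3$.

Let $m$ be a large constant depending only on $K$ and $\gamma$, and put $\varepsilon=m^{-3}$. The network has linear size, rational gains and the stated structure. Let $\mu$ be an $\varepsilon$-equilibrium.

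We first verify the hypotheses of Lemma 5. Every ROT is at most $2K$. Each crowd has total load below one, so (5) gives $\mu_{c_v}+\mu_{d_v}\ge m^4$. Each sensor group then has total load $O(1/m)$. It follows that $Z_{c_v}$ and $Z_{d_v}$ both equal the total crowd power up to $o(1)$.

At least one of these two sectors is priced, so all three quantities are $K+o(1)$. The crowd load is thus $\kappa+o(1)$, which gives $s_v=1+o(1)$. The total load at sector $v$ is now at most $z/(1+z)+o(1)$. Hence $Z_v<(1-\varepsilon)K$ and $\mu_v=0$, as required.

Suppose that $\sum_{w\to v}Z_w$ differs from $\tau_vK$ by at least $K/8$. By (10), $|Z_{d_v}-Z_{c_v}|>2\varepsilon K$, so the sector with the smaller ROT is unpriced. Lemma 5 then gives $Z_v$, up to $o(1)$:

| | Sum below threshold | Sum above threshold |
|---|---|---|
| inverting | $z$ | $0$ |
| non-inverting | $0$ | $z$ |

Each $Z_v$ can be computed from $\mu$ to within $K/100$ in polynomial time, since sector $v$ hears only its own sources. Give $v$ the value $0$ if the computed number is at most $K/8$, the value $1$ if it is at least $7K/8$, and $\bot$ otherwise.

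If all inputs of a NOT or NOR gate are $0$, their ROT sum is at most $0.27K$. If some input is $1$, the sum is at least $0.865K$. In both cases the table gives the required output.

A PURIFY input with value $0$ lies at least $K/8$ below both thresholds, and one with value $1$ lies at least $K/8$ above both. It is therefore copied to both outputs. Any input lies at least $K/6$ from one of the two thresholds, so at least one output is $0$ or $1$. The assignment solves the Pure-Circuit instance. ∎
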